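# Ignoring Has a Price: Minimax Rates for Convex Learning with Finite Variance and Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning with convex losses on the unit ball of $\mathbb R^d$ when an adversary inspects the $n$ data points and replaces $b=\varepsilon n\ge1$ of them. Clean subgradients have second moment at most $\sigma^2$ in every direction and at most $\kappa^2\sigma^2$ in norm, where $1\le\kappa\le\sqrt d$. No smoothness is assumed. We show that the minimax expected excess risk, capped at $\sigma$, is of order

$$\sigma\left[\frac{\kappa}{\sqrt n}+\sqrt\varepsilon+\min\left\{\varepsilon^{1/4},\ (\kappa\varepsilon)^{1/3},\ \varepsilon^{1/3}\Big(\frac dn\Big)^{1/6},\ (\kappa\varepsilon)^{2/5}\Big(\frac dn\Big)^{1/10}\right\}\right].$$

Our bounds match up to absolute constants if $b\ge\log n$ or $b=1$, and up to a factor $O(\sqrt{\log n})$ otherwise. The first two terms are the rate for linear losses. The third can dominate once the dimension exceeds the number of outliers.

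The estimator knows $b,\sigma,\kappa$, and alternates between reweighting and minimization. Its weights are close to uniform, yet no small set of points has a large effect on the fitted model. It is not computationally efficient in general. For $\kappa=1$, solving $O(\log n)$ convex programs suffices.

## 1. Introduction

This paper asks how much a few gross outliers must cost in a general convex learning problem. Vainsencher, Mannor and Xu (2017) proposed to protect an arbitrary loss minimization problem by reweighting its data, with the aim of obtaining guarantees that ignore the outliers. Their generalization bound grows with the dimension, and it concerns the reweighted objective rather than the risk on clean data. They closed by asking whether uniformity of the weights could instead be traded against the effect of points on the fitted model, so as to obtain stability.

For linear losses the cost of outliers is known from mean estimation. If the gradient has second moment $\sigma^2$ in each direction and $G^2=\kappa^2\sigma^2$ in norm, the optimal error is of order $G/\sqrt n+\sigma\sqrt\varepsilon$ in any dimension (Lugosi and Mendelson, 2021). For convex losses and clean data, stochastic gradient descent (SGD) attains $G/\sqrt n$, again in any dimension. For convex losses with outliers, Gao et al. (2025) attain $\sigma\sqrt{d/n}+\sigma\sqrt\varepsilon$ up to logarithms. This is optimal when $\kappa=\sqrt d$, but it is vacuous when $d\ge n$, however small $G$ is.

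One might expect the rate for linear losses to hold throughout. It does not. We show that $b$ outliers in a convex problem cost as much as $r_*b$ outliers in a linear one, where

$$r_*=\max\left\{1,\ \min\left\{\varepsilon^{-1/2},\ \Big(\frac{\kappa^2}{\varepsilon}\Big)^{1/3},\ \Big(\frac db\Big)^{1/3},\ \Big(\frac{\kappa^4d}{b}\Big)^{1/5}\right\}\right\}.\tag{1}$$

The corresponding rates, in expectation and at confidence $1-\delta$, are

$$\Gamma=\sigma\min\left\{1,\sqrt{\frac{\kappa^2+r_*b}{n}}\right\},\qquad \Gamma_\delta=\sigma\min\left\{1,\sqrt{\frac{\kappa^2+r_*b+\log(1/\delta)}{n}}\right\}.$$

Under the second moment conditions (2) below, we establish the following.

**Stability through reweighting:** Any batch of convex losses can be randomly reweighted so that deleting any fixed set of $b$ points barely moves the regularized minimizer. If the batch is a corrupted sample, the weights remain close to a uniformly random subsample and the minimizer is accurate (Proposition 2). This answers the question of Vainsencher et al. (2017) for convex losses.

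**Excess risk:** Alternating this reweighting with minimization and Gaussian perturbation gives excess risk $O(\Gamma)$ in expectation and $O(\Gamma_\delta)$ with probability $1-\delta$ (Theorem 3). The reweighting is not efficient. When $\kappa=1$ it can be omitted, and only convex programs remain (Proposition 4).

**Optimality:** On the unit ball, for $1\le\kappa\le\sqrt d$ and for $b\ge\log n$ or $b=1$, no estimator improves on $\Gamma$ by more than a constant factor. The same holds for $\Gamma_\delta$ when $\delta$ is small enough (Theorem 5). For example, if $\kappa=1$ and $d\ge n^{5/3}$, a *single* outlier raises the optimal expected excess risk from order $n^{-1/2}$ to order $n^{-1/3}$.

Section 2 presents the reweighting and the algorithm. Sections 3 and 4 give the upper and lower bounds. We discuss earlier work in Section 5 and conclude in Section 6. The proofs are in the appendices.

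### Technical prelude

The set of models $\mathcal M$ is a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^d$. A data point $x$ is identified with its loss $\ell(\cdot,x)$, a convex function from $\mathbb R^d$ to $\mathbb R$. Clean data follow a distribution $\nu$ whose risk $F(m)=\mathbb E_\nu\ell(m,x)$ is finite everywhere. The excess risk of $m$ is $F(m)-\min_{\mathcal M}F$.

We assume that for every $m\in\mathcal M$ and every measurable choice $g(x)\in\partial\ell(m,x)$,

$$\mathbb E\langle g,v\rangle^2\le\sigma^2\|v\|^2\ \text{ for all }v,\qquad \mathbb E\|g\|^2\le\kappa^2\sigma^2.\tag{2}$$

The first condition implies the second with $\kappa=\sqrt d$, so we take $1\le\kappa\le\sqrt d$. The case $\kappa=1$ is the usual assumption for nonsmooth SGD. By rescaling the losses, **we set $\sigma=1$ from now on**.

The clean sample has law $\nu^n$. The observed sample differs from it in at most $b$ positions, where $1\le b\le n$, and $\varepsilon=b/n$. The adversary knows $\nu$ and the clean sample, may randomize, and may insert any convex losses. It does not see the learner's coins. The learner knows $b$, $\sigma$ and $\kappa$.

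We write $\chi_A$ for the indicator vector of $A$, $\circ$ for the elementwise product, and $[s]_+=\max\{s,0\}$. The letters $C,c_0$ denote positive absolute constants, and the value of $C$ may change between occurrences. All selections are taken to be measurable.

## 2. Formulation

We first describe one round. It receives a batch $\ell_1,\dots,\ell_N$, a center $c\in\mathbb R^d$, a radius $R>0$ and a budget $k\ge\max\{\kappa^2,b\}$. Set

$$\lambda=\frac1R\sqrt{\frac kN},\qquad \tau=\kappa\sqrt{\frac Nk},\qquad \rho(k)=\min\left\{\sqrt{\frac bk},\ \frac{\kappa b}{k}\right\}.$$

Let $\ell_i^\tau(m)=\min_{m'\in\mathcal M}\{\ell_i(m')+\tau\|m-m'\|\}$, which is convex and $\tau$-Lipschitz. For weights $\mathbf w\ge0$, the *M step* computes

$$M(\mathbf w,c)=\arg\min_{m\in\mathcal M}V_{\mathbf w}(m),\qquad V_{\mathbf w}(m)=\frac1N\sum_iw_i\ell_i^\tau(m)+\frac\lambda2\|m-c\|^2.\tag{3}$$

To choose the weights, we first look for a model that is nearly stationary for most of the data, with well behaved subgradients.

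**Definition 1** *A* certificate *of level $u$ for the center $c$ consists of a set $A\subset[N]$, an* anchor *$p\in\mathcal M$, and subgradients $g_i\in\partial\ell_i(p)$ for $i\in A$, such that:*

*(C1) $N-|A|\le u$;*

*(C2) $\|g_i\|\le\tau$ for $i\in A$, $\ \sum_A\|g_i\|^2\le Nu$, and $\sum_Ag_ig_i^\top\preceq160NI$;*

*(C3) $\big\langle N^{-1}\sum_Ag_i+\lambda(p-c),\,m-p\big\rangle\ge-\sqrt{u/N}\,\|m-p\|$ for all $m\in\mathcal M$.*

A certificate remains valid at higher levels. One of level $N$ always exists: take $A=\emptyset$ and let $p$ be the projection of $c$ on $\mathcal M$.

The *R step* finds the smallest integer $\hat u\ge k$ at which a certificate exists, and takes its set $A$. Let $\mathbf h$ be uniform on $\{0,2\}^N$. Among distributions $\pi$ on sets $U\subset A$ with $|A\setminus U|\le2\hat u$, the R step solves

$$\min_\pi\ \max_{|B|\le b}\ \mathbb E_{U\sim\pi,\ \mathbf h}\big\|M(\mathbf h\circ\chi_U,c)-M(\mathbf h\circ\chi_{U\setminus B},c)\big\|^2.\tag{4}$$

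It then draws $U$ and $\mathbf h$ independently and returns $\mathbf w=\mathbf h\circ\chi_U$. Thus it spends a limited departure from uniformity on reducing the largest effect that $b$ points can have.

**Proposition 2** *Let the observed batch agree with a clean batch outside a set $B$, with $|B|\le b$. Suppose that the clean batch has a certificate of level $k^*$ and anchor $p$ for some center $z$. Put*

$$\Theta=1+k^*/k+\|c-z\|^2/R^2.$$

*Let $\mathbf w$ be returned by the R step on the observed batch with center $c$, and let $\mathbf v=\mathbf w\circ\chi_{B^c}$. For an absolute constant $C_2\ge1$:*

*(P1) Near uniformity: $\mathrm{KL}\big(\mathrm{Law}(\mathbf v)\,\|\,\mathrm{Unif}\{0,2\}^N\big)\le C_2k\Theta$.*

*(P2) Accuracy: $\mathbb E\|M(\mathbf w,c)-p\|^2\le C_2R^2\Theta$.*

*(P3) Stability: $\mathbb E\|M(\mathbf w,c)-M(\mathbf v,c)\|^2\le C_2R^2\rho(k)^2$.*

Property (P3) does not involve $\Theta$, and so holds for every batch. Together with (P2), it says that when $\Theta=O(1)$ the model is accurate to within $O(R)$, while the outliers contribute only $O(R\rho(k))$ to its position. Property (P1) limits what the outliers can communicate through the weights of clean points.

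### 2.1. Implementation

The algorithm runs rounds on disjoint batches with shrinking radii. Let $a\ge8$ be an absolute constant, fixed in Appendix B.2. Given $k\ge\max\{\kappa^2,b\}$, put $\rho=\rho(k)$, $t_0=\lfloor\log_a(1/\rho)\rfloor$, and

$$R_t=a^{-t},\qquad k_t=ka^t+\mathbf 1\{t>t_0\}\,d\rho^2a^{t-t_0},\qquad N_t=\Big\lfloor\frac n4\big(2^{-t}+2^{-|t-t_0|}\big)\Big\rfloor.$$

The number of rounds is $T=\lceil\log_a\sqrt n\rceil$. If $d\rho^2>n$ we replace it by $\min\{T,t_0\}$, and if $n<16$ we take $T=0$. For $1\le t\le T$ the sizes $N_t$ are positive, and their sum is at most $n$.

**Algorithm 1** Reweighting and minimization with perturbed centers.

1. Split the observed sample into consecutive batches of sizes $N_1,\dots,N_T$.
2. Fix any $c_0=m_0\in\mathcal M$.
3. For $t=1,\dots,T$, using batch $t$, radius $R_t$ and budget $k_t$:
   - (a) R step: draw $\mathbf w_t$ for the center $c_{t-1}$.
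   - (b) M step: $m_t=M(\mathbf w_t,c_{t-1})$.
   - (c) Set $c_t=m_t+\xi_t$, where $\xi_t\sim\mathcal N(0,R_t^2I/d)$.
4. Output $m_T$.

In the algorithm and its analysis, $c_0$ denotes this initial center. The M step is a convex program. We do not know how to carry out the R step in polynomial time.

## 3. Excess risk

**Theorem 3** *Assume (2) and let $1\le b\le n$.*

*(a) With $k=\kappa^2+r_*b$, Algorithm 1 has expected excess risk at most $C\Gamma$ against every adversary.*

*(b) Let $0<\delta<1$ and $k=\kappa^2+r_*b+\log(1/\delta)$. Let $\bar m$ be the output of Algorithm 1 averaged over its coins. With probability at least $1-\delta$ over the clean sample, $\bar m$ has excess risk at most $C\Gamma_\delta$ for every replacement of at most $b$ points.*

The difficulty is that a new batch is not independent of the current center. An outlier in the first batch can describe all later batches. It can then steer the model to a place where those batches misrepresent the risk.

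We control this in two ways. First, the center stays within root mean square distance $\rho$ of a shadow center, computed from the same weights and noise with the outliers deleted. By (P1), the shadow carries little information about later batches. This suffices while $R_t\ge\rho$. Second, the noise limits the additional information in the true center to about $d\rho^2$. This causes gradient errors of order $\sqrt{d\rho^2/n}$, which we pay only at radii below $\rho$.

The resulting bound is

$$C\left[\sqrt{k/n}+\rho\min\big\{1,\rho\sqrt{d/n}\big\}\right],\qquad\rho=\rho(k).\tag{5}$$

For $k=rb$, its second term is the minimum of

$$r^{-1/2},\qquad \kappa/r,\qquad r^{-1}\sqrt{d/n},\qquad \kappa^2r^{-2}\sqrt{d/n}.\tag{6}$$

These decreasing functions of $r$ cross the first term, $\sqrt{r\varepsilon}$, at the four values in (1).

### 3.1. Examples

The table gives the order of $\Gamma$ in two cases.

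| | $d\le b$ | $b\le d\le d_*$ | $d\ge d_*$ | $d_*$ |
|---|---|---|---|---|
| $\kappa=1$ | $\varepsilon^{1/2}$ | $\varepsilon^{2/5}(d/n)^{1/10}$ | $\varepsilon^{1/3}$ | $n\varepsilon^{-2/3}$ |
| $\varepsilon^{-1/2}\le\kappa^2\le b$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}(d/n)^{1/6}$ | $\varepsilon^{1/4}$ | $n\varepsilon^{-1/2}$ |

For $\kappa=1$ and one outlier, $\Gamma$ is of order $\min\{d^{1/10}n^{-1/2},n^{-1/3}\}$. For $\kappa=\sqrt d$, it is of order $\min\{1,\sqrt{d/n}+\sqrt\varepsilon\}$, the rate of Gao et al. (2025) without logarithms.

### 3.2. Uniform weights

Reweighting exploits the gap between the two moments in (2). When there is no gap, it is unnecessary.

**Proposition 4** *If $\kappa=1$, Theorem 3 also holds when the R step is replaced by $\mathbf w_t=\mathbf 1$. The algorithm then solves $O(\log n)$ convex programs of the form (3).*

## 4. Optimality

**Theorem 5** *Let $\mathcal M$ be the unit ball and $1\le\kappa\le\sqrt d$. Suppose that $b=1$ or $\log n\le b\le n$. There is an absolute constant $c_0>0$ such that the following hold for every estimator, possibly randomized.*

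*(a) For some $\nu$ satisfying (2) and some adversary, the expected excess risk is at least $c_0\Gamma$.*

*(b) If $\delta\le c_0\min\{1,\kappa^2/r_*\}$, then for some such $\nu$ and adversary, the excess risk is at least $c_0\Gamma_\delta$ with probability greater than $\delta$.*

In the hard instance, a few groups of points reveal noisy copies of a good direction. Other points penalize random halves of an exponentially long list of directions, so some direction on the list escapes every penalty in the sample. The adversary substitutes this direction for the noise of one group. That group is indistinguishable from the others, and following the groups then costs as much on average as it gains.

**Remark 6** Since $r_*$ is nonincreasing in $b$, the case $b=1$ gives the lower bound $c_0\Gamma/\sqrt b$ for every $b$. Hence Theorem 3(a) is always optimal up to $O(\sqrt{\log n})$.

Some restriction on $\delta$ is needed in Theorem 5(b). A random subsample of a small multiple of $1/\varepsilon$ points probably contains no outlier, so SGD attains $O(\kappa\sqrt\varepsilon)$ at any fixed confidence. When $r_*\le\kappa^2$, as in the second row of the table, the lower bound does hold with constant probability.

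## 5. Related work

Vainsencher et al. (2017) alternate between reweighting and minimization, with weights that depend on the size of each loss. We keep the alternation and the preference for uniform weights. As their concluding question suggests, our weights depend on influence instead.

The closest result is that of Gao et al. (2025), which follows the general robust optimization methods of Diakonikolas et al. (2019) and Prasad et al. (2020). Under the first condition in (2), they obtain $\tilde O(\sqrt\varepsilon+\sqrt{d\log(1/\delta)/n})$, together with a lower bound of order $\sqrt\varepsilon+\sqrt{d/n}$. Their algorithm runs in polynomial time and requires convexity only of $F$. Their analysis estimates gradients on a net of models, so it does not benefit from $\kappa\ll\sqrt d$. We use convexity of each loss and cover all $\kappa$ and $d$. For heavy-tailed data without outliers, bounds that distinguish the two moments appear in Liu (2025) and Zhang et al. (2026).

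Blanc and Valiant (2025) show that adversaries who see the sample can be reduced to adversaries who do not, after a polynomial increase in sample size that also depends on the logarithm of the domain size. Our question concerns the exact cost at a given sample size and dimension.

Several of our tools come from earlier work.

- Regularized minimization with shrinking radii and output noise was used for private optimization by Feldman et al. (2020). Asi et al. (2024) developed a population version for heavy tails. Proposition 4 analyzes an algorithm of this kind.
- Bounding selection bias by information follows Russo and Zou (2016) and Xu and Raginsky (2017).
- Lemma 7 combines the PAC-Bayesian method of Catoni and Giulini (2017) with the Gaussian rounding and minimax arguments of Depersin and Lecué (2022) and Diakonikolas et al. (2020).
- Directions that escape all sampled penalties were used by Shalev-Shwartz et al. (2009) and Feldman (2016) to defeat empirical risk minimization. We use them against all estimators.

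Finally, Soloff et al. (2024) show that resampling stabilizes any algorithm with bounded output in a Hilbert space against deletion of a random point. Property (P3) concerns a worst-case set of points, which is why our resampling distribution is chosen from the data.

## 6. Conclusion

We determined the minimax expected excess risk of Euclidean convex learning with adversarial outliers under second moment conditions. The rate is exact up to constants, except for a factor $O(\sqrt{\log n})$ when $1<b<\log n$. If $d\le b$, convex losses are no harder than linear ones. In higher dimension, outliers can also direct the model toward places where the clean sample is misleading, and the factor $r_*$ measures this effect.

It remains open whether the same rate is attainable in polynomial time for every $\kappa$. The corresponding question for centered moments is also not addressed here.

## Appendix A. Proof of Proposition 2

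We use two standard facts about (3). The map $c\mapsto M(\mathbf w,c)$ is nonexpansive, since it is a proximal map. Also, if two $\lambda$-strongly convex objectives differ by an $L$-Lipschitz function, their minimizers over $\mathcal M$ are within distance $L/\lambda$.

### A.1. Consequences of a certificate

Take a certificate $(A,p,(g_i))$ of level $u$ for $c$. For $i\in A$, the bound $\|g_i\|\le\tau$ gives

$$\ell_i^\tau(m)\ge\ell_i(p)+\langle g_i,m-p\rangle,\qquad\ell_i^\tau(p)=\ell_i(p).$$

For $\mathbf w\ge0$ supported on $A$, define

$$e(\mathbf w)=\sqrt{u/N}+\Big\|\frac1N\sum_A(w_i-1)g_i\Big\|.$$

By (C3), for all $m\in\mathcal M$,

$$V_{\mathbf w}(m)-V_{\mathbf w}(p)\ge-e(\mathbf w)\|m-p\|+\frac\lambda2\|m-p\|^2.$$

Therefore

$$\|M(\mathbf w,c)-p\|\le\frac{2e(\mathbf w)}\lambda,\qquad 0\le V_{\mathbf w}(p)-\min_{\mathcal M}V_{\mathbf w}\le\frac{e(\mathbf w)^2}{2\lambda}.\tag{7}$$

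By (C2), all real coefficients $\alpha_i$ satisfy

$$\Big\|\sum_A\alpha_ig_i\Big\|^2\le160N\sum_A\alpha_i^2.\tag{8}$$

Let $U\subset A$ with $|A\setminus U|\le2u$. The variables $h_i-1$ are independent signs, so

$$\mathbb E_{\mathbf h}\,e(\mathbf h\circ\chi_U)^2\le\frac{2u}N+\frac2{N^2}\Big(\sum_U\|g_i\|^2+\Big\|\sum_{A\setminus U}g_i\Big\|^2\Big)\le\frac{644u}N.\tag{9}$$

### A.2. Near uniformity and accuracy

Let $(A,\hat p,(g_i))$ be the certificate chosen by the R step. Remove $B$ from the set of the clean certificate, and call the result $A'$. By (8), this gives a certificate for the observed batch and the center $c$, with anchor $p$ and level

$$u'=\big(\sqrt{k^*}+\sqrt{160b}+\sqrt k\,\|c-z\|/R\big)^2\le Ck\Theta.$$

Hence $\hat u\le Ck\Theta$.

Given $U$, the vector $\mathbf v$ is uniform on a subcube of $\{0,2\}^N$ with at most $3\hat u+b\le4\hat u$ fixed coordinates. Its divergence from the uniform law is at most $4\hat u\log2$. Convexity of the divergence gives (P1).

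Next apply (7) and (8) to the weights $\chi_{A\cap A'}$, once for each certificate. Both anchors are within $C\lambda^{-1}\sqrt{(\hat u+u')/N}$ of $M(\chi_{A\cap A'},c)$. By (7) and (9), also $\mathbb E\|M(\mathbf w,c)-\hat p\|^2\le C\hat u/(N\lambda^2)$. Since $N\lambda^2=k/R^2$, (P2) follows.

### A.3. Stability

Deleting $B$ changes the objective by a $(2b\tau/N)$-Lipschitz function. It therefore moves the minimizer by at most $2b\tau/(N\lambda)=2R\kappa b/k$. It remains to show that the value of (4) is at most $Cb/(N\lambda^2)=CR^2b/k$.

The game is finite. By the minimax theorem, it suffices to respond to a given distribution of $B$. Let $q_i=\Pr(i\in B)$, so that $\sum_iq_i\le b$. Put $J=\lfloor\hat u/b\rfloor\ge\hat u/(2b)$.

Draw $B_1,\dots,B_J$ independently from this distribution and independently of $\mathbf h$. Set

$$U_0=\{i\in A:q_i\le1/J\},\qquad U_j=U_{j-1}\setminus B_j.$$

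Then $|A\setminus U_j|\le2Jb\le2\hat u$ for every $j$, and $\sum_{U_0}q_i^2\le b/J\le2b^2/\hat u$.

Let $V_j$ be the objective with weights $\mathbf h\circ\chi_{U_j}$, let $m^j$ be its minimizer, and let $\Psi_j=V_j(\hat p)-V_j(m^j)$. By strong convexity,

$$\begin{aligned}\frac\lambda2\|m^j-m^{j+1}\|^2&\le V_{j+1}(m^j)-V_{j+1}(m^{j+1})\\&=\Psi_{j+1}-\Psi_j+\frac1N\sum_{U_j\cap B_{j+1}}h_i\big(\ell_i^\tau(\hat p)-\ell_i^\tau(m^j)\big)\\&\le\Psi_{j+1}-\Psi_j+\frac1N\sum_{U_j\cap B_{j+1}}h_i\langle g_i,\hat p-m^j\rangle.\end{aligned}$$

The set $B_{j+1}$ is independent of $(\mathbf h,U_j)$. By (8), (7) and (9), the last term has expectation

$$\frac1N\mathbb E\Big\langle\sum_{U_j}q_ih_ig_i,\ \hat p-m^j\Big\rangle\le\frac{Cb}{\sqrt{N\hat u}}\,\mathbb E\|\hat p-m^j\|\le\frac{Cb}{N\lambda}.$$

Average over $j=0,\dots,J-1$. The other terms telescope. By (7) and (9), $\Psi_0\ge0$ and $\mathbb E\Psi_J/J\le Cb/(N\lambda)$. Thus the response $U=U_j$, with $j$ uniform, has payoff at most $Cb/(N\lambda^2)$. ∎

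## Appendix B. Proofs of the upper bounds

### B.1. Clean data have certificates

For a center $z$, let $p(z)$ minimize $F(m)+\frac\lambda2\|m-z\|^2$ over $\mathcal M$. Let $k^*(z)$ be the smallest positive integer level at which the clean batch has a certificate for $z$ with anchor $p(z)$.

**Lemma 7** *Fix $z$, let the batch have law $\nu^N$, and let $k\ge\kappa^2$. With $C_1=331^2$,*

$$\Pr\big(k^*(z)>C_1u\big)\le3e^{-u}\quad\text{for all }u\ge k.$$

*Consequently, $\mathbb E\exp\big(k^*(z)/(2C_1)\big)\le e^{2k}$.*

**Proof** By optimality, some $\mu\in\partial F(p(z))$ satisfies $\langle\mu+\lambda(p(z)-z),m-p(z)\rangle\ge0$ on $\mathcal M$. Since $F$ is finite everywhere, every subgradient of $F$ is the expectation of a measurable selection of subgradients of the losses (Bertsekas, 1973). We thus obtain i.i.d. $g_i\in\partial\ell_i(p(z))$ with mean $\mu$ that satisfy (2). Put $X_i=g_i\sqrt{u/N}$.

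*Step 1: truncated sums.* Let $\phi(s)=\min\{s^2,1\}$, and let $\psi(s)$ be $s$ clipped to $[-1,1]$. Then $e^{\phi(s)}\le1+2s^2$ and $e^{\psi(s)}\le1+s+s^2$.

For a unit vector $v$, let $\mathbb E_v$ average over $\theta\sim\mathcal N(v,I/\kappa^2)$. This law has divergence $\kappa^2/2\le u/2$ from $\mathcal N(0,I/\kappa^2)$, and $N\mathbb E_v\mathbb E_X\langle X,\theta\rangle^2\le2u$.

For bounded $f$, Markov's inequality and the Donsker–Varadhan inequality show that with probability at least $1-e^{-u}$, for all unit $v$,

$$\sum_i\mathbb E_vf(\langle X_i,\theta\rangle)\le N\mathbb E_v\log\mathbb E_Xe^{f(\langle X,\theta\rangle)}+u/2+u.$$

Apply this to $\phi$ and $\psi$, and apply Chernoff's bound to $\sum_i\phi(\|X_i\|/\kappa)$. With probability at least $1-3e^{-u}$, for all unit $v$,

$$\begin{gathered}\sum_i\mathbb E_v\phi(\langle X_i,\theta\rangle)\le6u,\qquad\sum_i\phi(\|X_i\|/\kappa)\le3u,\\\sum_i\mathbb E_v\psi(\langle X_i,\theta\rangle)\le N\langle\mathbb EX,v\rangle+4u.\end{gathered}\tag{10}$$

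*Step 2: one set for all directions.* We have $|\langle X_i,\theta\rangle|\ge|\langle X_i,v\rangle|$ with probability at least $1/2$. Hence $\sum_i\phi(\langle X_i,v\rangle)\le12u$ for unit $v$. For arbitrary $v$, the sum is at most $12u(1+\|v\|^2)$.

Let $Q\succeq0$ have trace one, and draw $v\sim\mathcal N(0,Q)$. Since $\langle X_i,v\rangle^2\ge X_i^\top QX_i$ with probability at least $0.3$,

$$\sum_i\min\{X_i^\top QX_i,1\}\le80u.$$

By the minimax theorem, some $\alpha\in[0,1]^N$ satisfies $\sum_i(\alpha_iX_i^\top QX_i+1-\alpha_i)\le80u$ for all such $Q$. Let $A=\{i:\alpha_i\ge1/2,\ \|X_i\|\le\kappa\}$. Then

$$N-|A|\le163u,\qquad\sum_AX_iX_i^\top\preceq160uI,\qquad\sum_A\|X_i\|^2\le3u\kappa^2.$$

As $u\ge k\ge\kappa^2$, conditions (C1) and (C2) hold at level $163u$.

*Step 3: the mean.* Use $s\le\psi(s)+s^2$ on $A$ and $\psi\ge-1$ outside $A$. By (10),

$$\sum_A\langle X_i,v\rangle\le\sum_i\mathbb E_v\psi(\langle X_i,\theta\rangle)+163u+160u+3u\le N\langle\mathbb EX,v\rangle+330u.$$

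Thus $\|N^{-1}\sum_Ag_i-\mu\|\le330\sqrt{u/N}$, which gives (C3) at level $330^2u$. Rounding up proves the tail bound. Integrating it bounds the exponential moment by $e^{k/2}+3e^{-k/2}\le e^{2k}$. ∎

### B.2. Proof of Theorem 3

**Lemma 8** *Let $k\ge\max\{\kappa^2,b\}$, and let the law of the clean sample have density at most $e^k$ with respect to $\nu^n$. Against every adversary, the expected excess risk of Algorithm 1 is at most (5).*

**Proof** By (2), $F$ is $1$-Lipschitz on $\mathcal M$. Excess risks are therefore at most $2$, and we may assume $n\ge16$.

*Step 1: the shadow centers.* Let $\mathbf v_t$ be $\mathbf w_t$ with the corrupted positions set to zero. Let $M_t$ denote the map (3) on the *clean* batch $t$. Define

$$\Delta_t=m_t-M_t(\mathbf v_t,c_{t-1}),\qquad\zeta_t=\xi_t+\Delta_t.$$

Starting from $y_0=c_0$, define the shadow centers $y_t$ by the first recursion below. The true centers satisfy the second:

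$$y_t=M_t(\mathbf v_t,y_{t-1})+\xi_t,\qquad c_t=M_t(\mathbf v_t,c_{t-1})+\zeta_t.\tag{11}$$

Since $k_t\ge ka^t$, (P3) gives $\mathbb E\|\Delta_t\|^2\le C_2R_t^2a^{-t}\rho^2$. By nonexpansiveness, if $a\ge1+\sqrt{C_2}$,

$$\big(\mathbb E\|c_t-y_t\|^2\big)^{1/2}\le\sum_{s\le t}\big(\mathbb E\|\Delta_s\|^2\big)^{1/2}\le\rho.$$

Put $z_{t-1}=y_{t-1}$ if $t\le t_0$, and $z_{t-1}=c_{t-1}$ otherwise. In both cases,

$$\mathbb E\|c_{t-1}-z_{t-1}\|^2\le R_t^2.\tag{12}$$

With the parameters of round $t$, let $p_t=p(z_{t-1})$ and $k_t^*=k^*(z_{t-1})$. Let $\Theta_t$ be the corresponding quantity in Proposition 2.

*Step 2: information.* Put $C_3=2+6C_1$, and fix $a\ge\max\{8,\,2+C_2+C_2C_3\}$. We prove by induction that $\mathbb E\Theta_t\le C_3$.

Let $P_t$ be the joint law of the clean sample and of

$$(\mathbf v_s,\xi_s)_{s<t}\ \text{ if }t\le t_0,\qquad(\mathbf v_s,\zeta_s)_{s<t}\ \text{ if }t>t_0.$$

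Let $Q_t$ be the law under which the sample follows $\nu^n$, the weights are uniform, the noise vectors follow $\mathcal N(0,R_s^2I/d)$, and all of these are independent. By (11), $z_{t-1}$ is a fixed function of these weights, these noise vectors and the first $t-1$ clean batches. Under $Q_t$, it is independent of batch $t$.

We bound $\mathrm{KL}(P_t\|Q_t)$ by the chain rule. By convexity, each conditional term can only increase if we also condition on the observed sample and all earlier coins. The contributions are as follows.

- The sample contributes at most $k$.
- By (P1), $\mathbf v_s$ contributes at most $C_2k_s\mathbb E\Theta_s$.
- Given the past and $\mathbf w_s$, the vector $\xi_s$ has its reference law and contributes nothing.
- Under the same conditioning, $\zeta_s$ is that Gaussian shifted by $\Delta_s$. It contributes at most $d\,\mathbb E\|\Delta_s\|^2/(2R_s^2)\le C_2d\rho^2a^{-s}$.

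Since $k_{s+1}\ge ak_s$, the induction hypothesis gives

$$\mathrm{KL}(P_t\|Q_t)\le k+\frac{C_2C_3k_t}{a-1}+\mathbf 1\{t>t_0\}\frac{C_2d\rho^2}{a-1}\le k_t.$$

Lemma 7 applies under $Q_t$, conditionally on $z_{t-1}$. The Donsker–Varadhan inequality therefore yields $\mathbb Ek_t^*\le2C_1(k_t+2k_t)$. With (12), this gives $\mathbb E\Theta_t\le C_3$.

*Step 3: risk.* Let $p_0$ minimize $F$ over $\mathcal M$. By (P2), $\mathbb E\|m_t-p_t\|^2\le CR_t^2$, and this also holds for $t=0$. Together with (12) and $\mathbb E\|\xi_t\|^2=R_t^2$, it gives $\mathbb E\|z_{t-1}-p_{t-1}\|^2\le CR_{t-1}^2$.

The definition of $p_t$ implies

$$F(p_t)-F(p_{t-1})\le\frac{\lambda_t}2\|p_{t-1}-z_{t-1}\|^2.$$

Sum over $t$, and use $F(m_T)-F(p_T)\le\|m_T-p_T\|$. As $a$ is an absolute constant,

$$\mathbb EF(m_T)-F(p_0)\le C\sum_{t=1}^TR_t\sqrt{k_t/N_t}+CR_T.$$

We have $N_t\ge\frac n8(2^{-t}+2^{-|t-t_0|})$, $\ \sqrt{2/a}\le1/2$ and $R_{t_0}\le a\rho$. Hence

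$$R_t\sqrt{k_t/N_t}\le C2^{-t}\sqrt{k/n}+C\,\mathbf 1\{t>t_0\}\,2^{-(t-t_0)}\rho^2\sqrt{d/n}.$$

If $d\rho^2\le n$, then $R_T\le n^{-1/2}$. Otherwise no round has $t>t_0$, and $R_T\le n^{-1/2}+a\rho$. Both cases give (5). ∎

We now prove the theorem. If $k\ge r_*b$, then by (6) the second term of (5) is at most $\sqrt{r_*\varepsilon}\le\sqrt{k/n}$. With the trivial bound $2$, this proves (a).

For (b), let $L$ be the bound of Lemma 8. Consider the clean samples that admit a corruption for which $\bar m$ has excess risk above $L$. Suppose that they have probability greater than $\delta$. Conditioning on them gives a density at most $1/\delta\le e^k$. Let the adversary always choose such a corruption. By Jensen's inequality, the expected excess risk of $m_T$ then exceeds $L$, contradicting Lemma 8. ∎

### B.3. Proof of Proposition 4

Repeat the proof of Lemma 8 with $\mathbf v_t=\mathbf w_t=\mathbf 1$, where $M_t$ still uses the clean batch. The observed and clean objectives differ by a $(2b\tau_t/N_t)$-Lipschitz function. Since $\kappa=1$, we have $\|\Delta_t\|\le2R_t\rho(k_t)$ surely. Thus (11) and (12) remain valid.

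Omit the weights from $P_t$ and $Q_t$. Given both samples, $\Delta_s$ is a function of $\zeta_1,\dots,\zeta_{s-1}$. The likelihood ratio of a Gaussian shifted by $\Delta_s$ has second moment $\exp(d\|\Delta_s\|^2/R_s^2)$. Integrating successively gives

$$\mathbb E_{Q_t}\Big(\frac{dP_t}{dQ_t}\Big)^2\le\exp\Big(k+\mathbf 1\{t>t_0\}\sum_{s<t}4d\rho^2a^{-s}\Big)\le e^{k_t}.$$

By Cauchy–Schwarz and Lemma 7, $\Pr(k_t^*>C_1u)\le(3e^{k_t-u})^{1/2}$ for $u\ge k_t$. Hence $\mathbb E(k_t^*)^2\le Ck_t^2$.

Let $A$ be the set of the clean certificate. The models $M_t(\mathbf 1,z_{t-1})$ and $M_t(\chi_A,z_{t-1})$ are within $k_t^*\tau_t/(N_t\lambda_t)=R_tk_t^*/k_t$. By (7),

$$\|m_t-p_t\|\le\|\Delta_t\|+\|c_{t-1}-z_{t-1}\|+R_tk_t^*/k_t+2R_t\sqrt{k_t^*/k_t}.$$

So $\mathbb E\|m_t-p_t\|^2\le CR_t^2$, and the rest of the argument is unchanged. ∎

## Appendix C. Proof of Theorem 5

It suffices to obtain each term of the rate separately.

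### C.1. Linear losses

The following two arguments are standard.

*The sampling term.* Let $D=\lfloor\kappa^2\rfloor\le d$ and $\alpha=\frac12\min\{n^{-1/2},D^{-1/2}\}$. Draw $\theta$ uniformly from $\{\pm\alpha\}^D$. On the first $D$ coordinates, use the losses $\langle x,m\rangle/2$ with $x\sim\mathcal N(\theta,I_D)$. They satisfy (2), and the excess risk is $(\|\theta\|+\langle\theta,m\rangle)/2\le\alpha\sqrt D$.

The posterior mean of $\theta_j$ is $\alpha\tanh(\alpha\sum_ix_{ij})$. Its second moment is at most $\alpha^2(n\alpha^2+n^2\alpha^4)\le5\alpha^2/16$. The expected excess risk is therefore at least $\alpha\sqrt D/5$. This gives order $\min\{1,\kappa/\sqrt n\}$, both in expectation and with constant probability.

*The outlier and confidence terms.* Let the loss be $\pm m_1/\sqrt\eta$ with probability $\eta\le1/2$, and zero otherwise, with a fixed unknown sign. The excess risk is $\sqrt\eta(1\pm m_1)$. If the observed sample is all zeros and the sign is uniform, this is at least $\sqrt\eta$ with probability at least $1/2$.

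For $\eta=\varepsilon/2$, the adversary can erase all nonzero losses with probability at least $1/2$. For $\delta\le1/16$ and $\eta=\min\{1/2,\log(1/(4\delta))/(2n)\}$, the clean sample is all zeros with probability at least $e^{-2\eta n}\ge4\delta$. These choices give the terms $\sqrt\varepsilon$ and $\min\{1,\sqrt{\log(1/\delta)/n}\}$.

This proves the theorem when $r_*$ is bounded by an absolute constant. From now on, $r=\lfloor r_*\rfloor$ is sufficiently large.

### C.2. The construction

Put $\rho=\min\{r^{-1/2},\kappa/r\}$ and $K=\min\{n,d\rho^2\}$. Since $r\le r_*$, all four quantities in (6) are at least $\sqrt{r\varepsilon}$. Thus

$$r\varepsilon\le\rho^2K/n,\qquad\text{and hence}\qquad n\ge K\ge r^2,\quad d\ge r^3.\tag{13}$$

Define

$$\eta=\frac{r\varepsilon}{100},\quad\gamma=\sqrt\eta,\quad\beta=\frac{r\rho}8,\quad\Lambda=\frac{16\gamma}\rho,\quad H=\Big\lfloor\frac K{2^{14}}\Big\rfloor,\quad q=\frac H{100n}.$$

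Let $L=r$ if $b\ge\log n$, and $L=r^2$ if $b=1$. Draw independent vectors

$$\theta,\ e_1,\dots,e_L,\ f_1,\dots,f_{4^H}\sim\mathcal N(0,I/d).$$

Given these vectors, a clean loss is of one of three types.

- With probability $\eta$, it is a *signal* $-\eta^{-1/2}\langle\theta+\beta e_j,m\rangle$, with label $j$ uniform in $[L]$.
- With probability $q$, it is a *penalty* $(\Lambda/q)\max_{l\in Z}[\langle f_l,m\rangle]_+$, with $Z$ a uniform subset of $[4^H]$. An empty maximum is zero.
- Otherwise it is zero.

Let $\mathcal G$ be the event that $\theta$ and all $f_l$ have norm at most $2$, and that the matrix $[e_1\cdots e_L]$ has operator norm at most $3$. Since $L\le d$, Gaussian concentration gives

$$\Pr(\mathcal G^c)\le(4^H+2)e^{-d/2}\le e^{-d/4}.$$

On $\mathcal G$, the two second moments in (2) are at most

$$8+18\beta^2/L+4\Lambda^2/q\qquad\text{and}\qquad8+18\beta^2+4\Lambda^2/q.$$

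Here $\beta^2\le\min\{r,\kappa^2\}/64$, and $\Lambda^2/q\le C$ by (13). Thus (2) holds on $\mathcal G$ after all losses are divided by an absolute constant. We suppress this factor.

Let $s$ be the number of distinct signal labels in the clean sample. Let $\mathcal E$ be the event that:

1. $r/200\le s\le r$, and every label occurs at most $b$ times;
2. some index $l_*\in[4^H]$ belongs to none of the sampled sets $Z$.

This event depends only on the types, labels and sets, so it is independent of the Gaussian vectors. We claim that $\Pr(\mathcal E)\ge1/2$.

If $b\ge\log n$, each label has expected count $b/100$. It occurs more than $b$ times with probability at most $(e/100)^b\le n^{-3}$. It is absent with probability at most $n^{-1/100}$. A union bound and Markov's inequality give condition 1 with probability at least $0.9$, for large $r$.

If $b=1$, the number of signals is binomial with mean $r/100$, and the expected number of pairs with equal labels is at most $10^{-4}$. Again condition 1 has probability at least $0.9$.

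Finally, there are at most $H$ penalties with probability at least $0.99$. In that case, condition 2 fails with probability at most $(1-2^{-H})^{4^H}\le e^{-2}$. This proves the claim.

On $\mathcal E$, the adversary takes the least such $l_*$ and writes $f_*=f_{l_*}$. It chooses $j_*$ uniformly among the $s$ labels present, and replaces $e_{j_*}$ by $f_*$ in every signal with that label. This changes at most $b$ points. Outside $\mathcal E$ it does nothing.

### C.3. The posterior calculation

In this subsection, expectations are conditional on $\mathcal E$. Number the labels present as $1,\dots,s$. The observed signal vectors are $v_j=\theta+\beta e'_j$, where $e'_{j_*}=f_*$ and $e'_j=e_j$ otherwise.

Let $\mathcal O$ consist of the types, labels and sets, the vectors $v_j$, the vectors $f_l$ with $l\ne l_*$, and the learner's coins. Since no sampled penalty contains $l_*$, the output $\hat m$ is a function of $\mathcal O$.

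Given the types, labels, sets and $j_*$, the vectors $\theta$, $(e'_j)_{j\le s}$ and $(f_l)_{l\ne l_*}$ are i.i.d. Gaussian. Therefore $j_*$ remains uniform given $\mathcal O$ and all these vectors. Gaussian conditioning yields

$$\hat\theta:=\mathbb E[\theta\mid\mathcal O]=\frac{\sum_jv_j}{s+\beta^2},\qquad\mathbb E[f_*\mid\mathcal O]=\frac1s\sum_j\frac{v_j-\hat\theta}\beta=\frac\beta s\,\hat\theta.\tag{14}$$

Put $\bar e=L^{-1}\sum_{j\le L}e_j$ and $W=\max_l[\langle f_l,\theta/\|\theta\|\rangle]_+$. A fresh penalty contains $l_*$ with probability $1/2$. Consequently,

$$\begin{aligned}F(\hat m)&\ge-\gamma\langle\theta,\hat m\rangle-\gamma\beta\|\bar e\|+\frac\Lambda2[\langle f_*,\hat m\rangle]_+,\\F(\theta/\|\theta\|)&\le-\gamma\|\theta\|+\gamma\beta\|\bar e\|+\Lambda W.\end{aligned}$$

The excess risk is thus at least

$$Y=\Big(\frac\Lambda2[\langle f_*,\hat m\rangle]_+-\gamma\langle\theta,\hat m\rangle\Big)+\gamma\|\theta\|-2\gamma\beta\|\bar e\|-\Lambda W.$$

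By (14) and Jensen's inequality, the conditional mean of the bracket given $\mathcal O$ is at least

$$\gamma\,\frac rs\,[\langle\hat\theta,\hat m\rangle]_+-\gamma\langle\hat\theta,\hat m\rangle\ge0.$$

Moreover, $\mathbb E\|\theta\|\ge0.9$, $\ 2\beta\,\mathbb E\|\bar e\|\le2\beta/\sqrt L\le1/4$, and

$$\mathbb EW\le\sqrt{2\log(4^H+1)/d}\le\sqrt{4H/d}\le\rho/64.$$

Hence $\mathbb EY\ge0.4\gamma$.

For the second moment, uniformity of $j_*$ and $r/200\le s\le d$ give

$$\mathbb E\langle f_*,\hat m\rangle^2=\mathbb E\,\frac1s\sum_j\langle e'_j,\hat m\rangle^2\le\mathbb E\,\frac{\|[e'_1\cdots e'_s]\|_{\mathrm{op}}^2}s\le\frac Cr.$$

Also $\mathbb EW^2\le CH/d\le C\rho^2$. Put $\omega=r\rho^2=\min\{1,\kappa^2/r\}\ge1/r$. We obtain $\mathbb EY^2\le C\gamma^2/\omega$.

Since $\Pr(\mathcal G^c)\le e^{-r^3/4}$, Cauchy–Schwarz gives $\mathbb E[Y\mathbf 1_{\mathcal G}]\ge0.3\gamma$ for large $r$. A second application gives

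$$\Pr\big(Y\mathbf 1_{\mathcal G}\ge0.1\gamma\ \big|\ \mathcal E\big)\ge\frac{(0.2\gamma)^2}{\mathbb EY^2}\ge\frac\omega C.$$

The excess risk is nonnegative and $\Pr(\mathcal E)\ge1/2$. Therefore some realization of the vectors in $\mathcal G$ has expected excess risk at least $0.15\gamma$. Some realization in $\mathcal G$ also has excess risk at least $0.1\gamma$ with probability at least $\omega/C$. As $\gamma=\sqrt{r\varepsilon}/10$, this supplies the remaining term in both parts of the theorem. ∎
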